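# Minimax Optimal Estimation of Integrated Traces in Generative Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-likelihood of a continuous-time generative model is the time integral of a Jacobian trace. Liu, Du, Deng and Zhang (2025) estimate it by Hutch++ with a frozen deflation basis. Their variance bound does not vanish as time steps are added, although every step costs matrix-vector products. We determine the best possible error in terms of the total number $N$ of products. Under their hypotheses, the dimension-free minimax mean squared error is $\Theta(N^{-5/3})$, while no tuning of their estimator beats $N^{-6/5}$. More generally, we prove upper and lower bounds for every dimension, Hölder exponent and Schatten norm. They match up to constants, except for a logarithmic gap on one critical curve. The upper bounds hold for an unbiased estimator that needs no symmetry, positivity or knowledge of the class parameters. The lower bounds hold for all adaptive algorithms, even on positive semidefinite Jacobians.

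## 1 Introduction

Continuous normalizing flows (Chen et al., 2018) and Schrödinger bridge models (Chen et al., 2022) are trained through objectives that integrate a divergence along a trajectory. In high dimension, this divergence is usually replaced by the estimator of Hutchinson (1989), as in FFJORD (Grathwohl et al., 2019). The resulting objective is unbiased but noisy.

Liu et al. (2025) reduce the noise with Hutch++ (Meyer et al., 2021), which is rate-optimal for a single matrix. They share one QR decomposition among $L_s$ consecutive steps of length $\eta$. Their main result, Propositions 5.4 and 5.5 there, bounds the variance of the log-likelihood by $O(m^{-2}+(L_s-1)^2\eta^2/m)$. Here $m$ is the budget *per step*, and the Jacobians are positive semidefinite (PSD).

Optimality at each step does not give optimality for the integral. Errors at different times can be made to cancel, and the slowly varying part of the Jacobian does not have to be measured again at every step. We therefore ask for the smallest error attainable with $N$ products in total. Suppose that the Jacobian has nuclear norm at most $M$, and that it is $K$-Lipschitz in Frobenius norm and in trace, with $K\le MN$. The dimension-free answer is

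$$
\Theta\!\left(\frac{M^2}{N^2}+\frac{M^{4/3}K^{2/3}}{N^{5/3}}\right).
$$

Our contributions are the following.

- A simple estimator improves the bound of Liu et al. by at least a factor equal to the number of time steps, constants included, with no additional products (Proposition 5.3).
- A greedy rule divides products among many matrices. Up to constant factors, it does as well as the best division chosen with knowledge of all singular values (Proposition 5.4).
- A multilevel estimator built on this rule attains the minimax rate, which we identify through a matching lower bound (Theorem 5.5).
- The analysis extends to Jacobians of bounded variation and to Jacobians along diffusion paths (Proposition 5.7).

## 2 Related Works

**Static trace estimation.** Hutch++ has been refined by Persson et al. (2022) and Epperly et al. (2024). Matti et al. (2025) treat parameter-dependent matrices, with $O(1/\varepsilon)$ probes shared across parameter values. One can also run an optimal static estimator independently at $L$ stratified random times. In the Lipschitz setting above, this gives variance $O(m^{-2}L^{-1}+L^{-3})$, which is of order $N^{-3/2}$ at best. Jagwani et al. (2026) learn the divergence instead, at the price of a bias.

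**Dynamic trace estimation.** Dharangutte and Musco (2021), Woodruff et al. (2022) and Gokhale et al. (2026) track every trace in a slowly changing sequence. For Frobenius-Lipschitz paths, their guarantees cost at least order $\varepsilon^{-2}$ products for accuracy $\varepsilon$. We use the nuclear norm bound and the Frobenius drift together, and obtain $\Theta(\varepsilon^{-6/5})$ for the integral. For paths that are Lipschitz in *nuclear* norm, Woodruff et al. already give $\widetilde O(1/\varepsilon)$. In that special case our upper bound only removes logarithms.

**Techniques we build on.** Multilevel variance reduction by interpolation is due to Heinrich and Sindambiwe (1999). The scalar case of our theorem, including the use of bump functions, goes back to Bakhvalov (1959). Hutch++ was applied to dyadic time differences by Woodruff et al. (2022), whose algorithm is the closest to ours, and to multigrid differences by Frommer and Khalil (2023). Persson et al. (2022) and Gokhale et al. (2026) steer their budgets by estimated Frobenius norms. Our lower bound uses the Gaussian conditioning argument of Simchowitz et al. (2018), which Jiang et al. (2021) and Woodruff et al. (2022) applied to a single trace. To our knowledge, the allocation guarantee and the minimax rates for matrix paths are new.

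## 3 Preliminaries

### 3.1 Likelihood of a Neural ODE

For $\dot z=f(z,t)$ in $\mathbb R^D$, let $A(t)=\partial_z f(z(t),t)$. Then

$$
\log p_t(z(t))=\log p_0(z(0))-\int_0^t\operatorname{Tr}A(s)\,ds .
$$

We rescale time to $[0,1]$ and study

$$
\mathcal I_w(A)=\int_0^1w(t)\operatorname{Tr}A(t)\,dt
$$

for known measurable weights with $|w|\le1$. The weight $\mathbf 1_{[0,t]}$ gives the likelihood at time $t$. A multiple of the diffusion coefficient gives the divergence term of a Schrödinger bridge objective. We write $\mathcal I$ when $w\equiv1$.

A *product* is an evaluation of $A(t)v$ or $A(t)^\top v$. An algorithm may choose $t$ and $v$ randomly and adaptively.

### 3.2 Hutch++ with a Frozen Basis

All Gaussian vectors below are standard and independent. The Hutchinson estimator is $H_k(X)=k^{-1}\sum_{j\le k}g_j^\top Xg_j$.

Liu et al. take $L$ steps of length $\eta=1/L$. Every $L_s$ steps, they compute an orthonormal basis $Q$ for $A(t)S$, where $S$ is Gaussian with $m/3$ columns. At every step they evaluate

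$$
\operatorname{Tr}(Q^\top A(t)Q)+H_{m/3}\big((I-QQ^\top)A(t)(I-QQ^\top)\big).
$$

The Gaussian vectors stay fixed over time. A block of $L_s$ steps costs $(2L_s+1)m/3$ products.

They assume that $A(t)$ is PSD with trace at most $M$. Their text assumes a Lipschitz trace, and their proof uses a Lipschitz bound in Frobenius norm. We take both as their hypotheses, with constant $K$. With the constant from their proof, their Proposition 5.5 reads

$$
\operatorname{Var}\le\frac{36M^2}{m(m-3)}+\frac{12K^2(L_s-1)^2\eta^2}{m}.\tag{1}
$$

This bound does not include the error of the time quadrature. All our bounds do.

### 3.3 Classes of Jacobian Paths

Let $\|X\|_q$ be the Schatten norm, so that $q=1,2,\infty$ give the nuclear, Frobenius and operator norms. We also write $\|X\|_F$ for $q=2$.

Fix $r>0$, $q\in[1,\infty]$ and $M,K>0$, and put $\nu=\lceil r\rceil-1$. The class $\mathcal C_{r,q}(M,K)$ consists of all $C^\nu$ paths $A:[0,1]\to\mathbb R^{D\times D}$ such that, for all $s,t$,

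$$
\|A(t)\|_1\le M,
$$

$$
\max\Big\{\|A^{(\nu)}(t)-A^{(\nu)}(s)\|_q,\ \big|\operatorname{Tr}\big(A^{(\nu)}(t)-A^{(\nu)}(s)\big)\big|\Big\}\le K|t-s|^{r-\nu}.
$$

The setting of (1) is the PSD part of $\mathcal C_{1,2}(M,K)$. On an interval of length $T$, replace $K$ by $KT^r$ and multiply all squared errors by $T^2$.

## 4 Optimal Estimation of Integrated Traces

### 4.1 Variance Reduction with a Frozen Approximation

Freezing only $Q$ leaves $\operatorname{Tr}(Q^\top A(t)Q)$ to be recomputed at every step. We freeze the whole low-rank approximation, and we draw fresh probes.

Divide $[0,1]$ into $P$ equal blocks, and each block into $n$ equal cells. At the midpoint $\bar t$ of a block, compute an orthonormal basis $Q$ for $A(\bar t)S$, where $S$ is Gaussian with $2k+1$ columns. For each cell $j$ of the block, put $C_j=QQ^\top A(\bar t)$ and draw an independent uniform time $\xi_j$ in the cell. Return

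$$
\widehat{\mathcal I}^{\rm fr}=\frac1{Pn}\sum_{j=1}^{Pn}\Big[\operatorname{Tr}C_j+g_j^\top\big(A(\xi_j)-C_j\big)g_j\Big].\tag{2}
$$

This takes at most $P(4k+2+n)$ products. Transposed products are needed only if $A$ is not symmetric.

### 4.2 Greedy Allocation of Products

The best block length in (2) depends on the unknown ratio $K/M$. The following routine lets the data determine where products are spent. Its input is a list of matrices $X_1,\dots,X_n$ and a budget $B\ge n$.

Each $X_i$ has its own Gaussian sequence $s_{i,1},s_{i,2},\dots$. For $k\in\{1,2,4,\dots\}$, let $Q_{i,k}$ be an orthonormal basis for the span of $X_is_{i,1},\dots,X_is_{i,2k+1}$. Put

$$
R_{i,k}=(I-Q_{i,k}Q_{i,k}^\top)X_i,\qquad \hat\rho_{i,k}=\frac{\|R_{i,k}G_{i,k}\|_F^2}{8k},
$$

where $G_{i,k}$ is a fresh $D\times8k$ Gaussian matrix. These quantities are computed only when needed.

1. Set $k_i=1$ for all $i$.
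2. While $\sum_ik_i<3B$, double a $k_i$ whose score $\hat\rho_{i,k_i}/k_i^2$ is largest.
3. With fresh probes, return $\hat x_i=\operatorname{Tr}(Q_{i,k_i}^\top X_iQ_{i,k_i})+H_{k_i}(R_{i,k_i})$ for each $i$.

### 4.3 Multilevel Hutch++

Fix an integer order $\kappa\ge1$ and let $N=2^J\ge2$. For $0\le\ell\le J$, let $\mathcal D_\ell$ be the set of half-open dyadic intervals of length $2^{-\ell}$.

On $\Gamma=[t_0,t_0+|\Gamma|)$, take the nodes $t_{\Gamma,j}=t_0+j|\Gamma|/\kappa$ for $0\le j<\kappa$, with Lagrange polynomials $e_{\Gamma,j}$. Let $\Pi_\ell A$ be the piecewise interpolant of $A$ on $\mathcal D_\ell$, and set $\Pi_{-1}A=0$. Draw an independent uniform point $\xi_\Gamma$ in each $\Gamma\in\mathcal D_J$. Define

$$
\begin{aligned}
\Delta_{\Gamma,j}&=(A-\Pi_{\ell-1}A)(t_{\Gamma,j}),&&\Gamma\in\mathcal D_\ell,\ 0\le\ell\le J,\\
\Delta_{\Gamma,*}&=(A-\Pi_JA)(\xi_\Gamma),&&\Gamma\in\mathcal D_J.
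\end{aligned}
$$

Run the routine of Section 4.2 on the list of all matrices $|\Gamma|\Delta_{\Gamma,j}$ and $|\Gamma|\Delta_{\Gamma,*}$, with $B=5(\kappa+1)N$. Return

$$
\widehat{\mathcal I}_w=\sum_{\Gamma,j}\Big(\frac1{|\Gamma|}\int_\Gamma w\,e_{\Gamma,j}\Big)\hat x_{\Gamma,j}+\sum_{\Gamma\in\mathcal D_J}w(\xi_\Gamma)\,\hat x_{\Gamma,*}.\tag{3}
$$

The estimator does not use $M$, $K$, $r$ or $q$, and it makes no transposed products. The same products serve all weights $w$.

## 5 Theoretical Analysis

All proofs are in the supplementary materials.

### 5.1 Preliminaries

Write $\operatorname{tail}_k(X)=\sum_{j>k}\sigma_j(X)^2$, with singular values in decreasing order. We use two known lemmas, valid for every real square matrix $X$ and integer $k\ge1$.

**Lemma 5.1** (Hutchinson, 1989; Meyer et al., 2021). *We have $\mathbb EH_k(X)=\operatorname{Tr}X$ and $\operatorname{Var}H_k(X)\le2\|X\|_F^2/k$. Moreover,*

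$$
\operatorname{tail}_k(X)\le\frac{\|X\|_1^2}{4k},\qquad \operatorname{tail}_k(X)\le\|X\|_q^2\,k^{1-2/q}\quad(1\le q\le2).
$$

**Lemma 5.2** (Halko et al., 2011). *Let $S$ be Gaussian with $2k+1$ columns, and let $Q$ be an orthonormal basis for the range of $XS$. Then $\mathbb E\|(I-QQ^\top)X\|_F^2\le2\operatorname{tail}_k(X)$.*

### 5.2 Error Analysis for Freezing and Allocation

We first compare (2) directly with (1).

**Proposition 5.3.** *For $A\in\mathcal C_{1,2}(M,K)$, the estimator (2) is unbiased for $\mathcal I(A)$, and*

$$
\operatorname{Var}\widehat{\mathcal I}^{\rm fr}\le\frac{2M^2}{Pnk}+\frac{K^2}{2P^3n}.
$$

*In particular, let $m\ge6$ and $L_s\ge2$, and suppose that $P=L/L_s$, $n=mL_s/3$ and $k=n/4$ are integers. Then (2) uses no more products than the estimator of Section 3.2, and*

$$
\operatorname{Var}\widehat{\mathcal I}^{\rm fr}\le\frac1L\left[\frac{72M^2}{m^2L_s}+\frac{3K^2L_s^2\eta^2}{2m}\right].
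$$

*This is at most $1/L$ times the right side of (1).*

Next we show that the greedy routine competes with every fixed allocation. No factor $\log n$ is lost, even though a score may rest on only eight probes.

**Proposition 5.4.** *The routine of Section 4.2 always makes at most $138B$ products with the $X_i$, and $\mathbb E\hat x_i=\operatorname{Tr}X_i$. For all real $c_i$ with $|c_i|\le1$, and all positive integers $m_i$ with $\sum_im_i\le B$,*

$$
\operatorname{Var}\Big[\sum_ic_i\hat x_i\Big]\le188\sum_i\frac{\operatorname{tail}_{m_i}(X_i)}{m_i}.
$$

### 5.3 Minimax Error of Divergence-Based Likelihoods

Put $\gamma=2r+1-2/q$ and

$$
V(N)=\frac{M^2}{N^2}\mathbf 1\{N<D\}+\frac1N\max_{1\le d\le\min(N,D)}\min\left\{\frac{M^2}{d},\ \frac{K^2d^{\gamma}}{N^{2r}}\right\},\tag{4}
$$

where $d$ is real. The first term is the error for one constant matrix. The second comes from $N/d$ short time windows, each carrying an independent perturbation of rank $d$.

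**Theorem 5.5.** *Let $N=2^J\ge2$, $D\ge1$, $r>0$, $q\in[1,\infty]$ and $M,K>0$.*

*(i) The estimator (3) always makes at most $690(\kappa+1)^2N$ products. It is unbiased for $\mathcal I_w(A)$ whenever $A$ is continuous. If $r\le\kappa$ and $\gamma\ne0$, then*

$$
\operatorname{Var}\widehat{\mathcal I}_w\le C\,V(N)\qquad\text{for all }A\in\mathcal C_{r,q}(M,K),\ |w|\le1,
$$

*where $C$ depends only on $\kappa,r,q$. If $\gamma=0$, the bound holds with an extra factor $(J+1)^3$.*

*(ii) Let $\widetilde{\mathcal I}$ be the output of any randomized adaptive algorithm that makes at most $N/16$ products. There is a PSD path $A\in\mathcal C_{r,q}(M,K)$ with*

$$
\mathbb E\big(\widetilde{\mathcal I}-\mathcal I(A)\big)^2\ge c\,V(N),
$$

*where $c>0$ depends only on $r$.*

The case $\gamma=0$ forces $r\le1/2$, so it never occurs for Lipschitz or smoother classes.

For any $N\ge1$, let $\mathcal R(N)$ be the supremum over $D$ of the minimax mean squared error for $\mathcal I$ on $\mathcal C_{r,q}(M,K)$ with $N$ products.

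**Corollary 5.6.** *Let $\theta=1-1/q$ and $K\le MN^r$. With constants depending only on $r$ and $q$,*

$$
\mathcal R(N)\asymp
\begin{cases}
\dfrac{M^2}{N^2}\Big[1+\big(KN^{\theta}/M\big)^{1/(r+\theta)}\Big],&\gamma>0,\\[2ex]
\dfrac{M^2}{N^2}+\dfrac{K^2}{N^{2r+1}},&\gamma<0.
\end{cases}
$$

*The same holds when the class is restricted to PSD paths.*

For fixed $M$ and $K$, this gives the following rates.

| Regularity of the Jacobian | $(r,q)$ | $\mathcal R(N)$ |
|---|---|---|
| Lipschitz in operator norm | $(1,\infty)$ | $N^{-3/2}$ |
| **Lipschitz in Frobenius norm, as in (1)** | $(1,2)$ | $N^{-5/3}$ |
| Lipschitz in nuclear norm | $(1,1)$ | $N^{-2}$ |
| Smoothness $r$ in Frobenius norm | $(r,2)$ | $N^{-2+1/(2r+1)}$ |

The gain cannot be obtained by a sharper analysis of the estimator in Section 3.2. We show in Section A.7 that its worst-case error is $\Omega(N^{-6/5})$ for every choice of $m$, $L$ and $L_s$.

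The last result weakens the regularity assumptions.

**Proposition 5.7.** *Let $A$ be continuous and take $\kappa=1$. Below, $C$ is an absolute constant.*

*(a) Suppose that $\|A(t)\|_1\le M$, and that both $A$ (in Frobenius norm) and $\operatorname{Tr}A$ have total variation at most $K$. Then*
$$\operatorname{Var}\widehat{\mathcal I}_w\le C\big(M^2N^{-2}+M^{4/3}K^{2/3}N^{-5/3}\big).$$

*(b) Suppose that $A$ is random and independent of the estimator's random draws, with $\mathbb E\|A(t)\|_1^2\le M^2$. Suppose also that $\mathbb E\|A(t)-A(s)\|_F^2$ and $\mathbb E|\operatorname{Tr}(A(t)-A(s))|^2$ are at most $K^2|t-s|$. Then*
$$\mathbb E\big(\widehat{\mathcal I}_w-\mathcal I_w(A)\big)^2\le C\big(M^2N^{-2}+MKN^{-3/2}\big).$$

*(c) Assume only that $\|A(t)\|_1\le M$ and that $\operatorname{Tr}A$ is $K$-Lipschitz. For fixed $M$ and $K$, the dimension-free minimax mean squared error for $\mathcal I$ is then $\Theta(N^{-3/2})$.*

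Part (a) allows the Jacobian to change rapidly at unknown times. Part (b) is the version suited to Schrödinger bridges, whose trajectories have Brownian regularity. Part (c) covers the weaker reading of the hypotheses of Liu et al., in which only the trace is smooth.

## 6 Conclusions

We determined the minimax error of divergence-based likelihood estimation as a function of the total number of Jacobian products. In the setting of Liu et al. (2025) it is of order $N^{-5/3}$, and an unbiased estimator attains it without a tuned refresh interval. Off the curve $\gamma=0$, neither bias, positivity, transposed products nor knowledge of the class improves the rate. The exact logarithmic factor on that curve remains open.

---

# Supplementary Materials

## A Proofs for Theoretical Analysis

### A.1 Proof of Lemmas 5.1 and 5.2

Diagonalizing the symmetric part of $X$ shows that $g^\top Xg$ has mean $\operatorname{Tr}X$ and variance $2\|(X+X^\top)/2\|_F^2\le2\|X\|_F^2$.

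The remaining claims are trivial for $k\ge D$, so let $k<D$. Then

$$
\operatorname{tail}_k(X)\le\sigma_k\big(\|X\|_1-k\sigma_k\big)\le\|X\|_1^2/(4k).
$$

For $q\le2$, combine $\operatorname{tail}_k(X)\le\sigma_k^{2-q}\|X\|_q^q$ with $\sigma_k\le k^{-1/q}\|X\|_q$.

For Lemma 5.2, split the singular value decomposition after $k$ terms, as $X=U_1\Sigma_1V_1^\top+U_2\Sigma_2V_2^\top$. The matrices $\Omega_j=V_j^\top S$ are independent and Gaussian. Orthogonal projection gives the best approximation with columns in the range of $XS$, so

$$
\|(I-QQ^\top)X\|_F^2\le\|X-XS\Omega_1^\dagger V_1^\top\|_F^2=\|\Sigma_2\|_F^2+\|\Sigma_2\Omega_2\Omega_1^\dagger\|_F^2 .
$$

The last term has mean $\|\Sigma_2\|_F^2\,\mathbb E\operatorname{Tr}(\Omega_1\Omega_1^\top)^{-1}=\|\Sigma_2\|_F^2$, because this inverse Wishart matrix has mean $I_k/k$. ∎

### A.2 Proof of Proposition 5.3

Given the times and the sketches, (2) has mean $(Pn)^{-1}\sum_j\operatorname{Tr}A(\xi_j)$. The expectation of this mean is $\mathcal I(A)$. A $K$-Lipschitz function of a uniform point in an interval of length $h$ has variance at most $K^2h^2/12$. Hence the conditional mean has variance at most $K^2/(12P^3n^3)$.

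By Lemma 5.1, the conditional variance is at most $2(Pn)^{-2}\sum_j\|A(\xi_j)-C_j\|_F^2$. By Lemmas 5.1 and 5.2,

$$
\mathbb E\|A(\xi_j)-C_j\|_F^2\le2\mathbb E\|(I-QQ^\top)A(\bar t)\|_F^2+2K^2\mathbb E|\xi_j-\bar t|^2\le\frac{M^2}k+2K^2\mathbb E|\xi_j-\bar t|^2 .
$$

The average of $\mathbb E|\xi_j-\bar t|^2$ over the cells of a block is $1/(12P^2)$. The total variance is therefore at most

$$
\frac{2M^2}{Pnk}+\frac{K^2}{3P^3n}+\frac{K^2}{12P^3n^3},
$$

which proves the first bound.

With the stated parameters, a block costs at most $2n+2\le(2L_s+1)m/3$ products. Substitution gives the second bound. The comparison with (1) follows from $L_s\ge2$ and $L_s^2\le4(L_s-1)^2$. ∎

### A.3 Proof of Proposition 5.4

Regard all sketches and all $G_{i,k}$ as drawn in advance. Sums over $k$ run over powers of two. Let $k_i$ denote the final values, and put $\rho_{i,k}=\|R_{i,k}\|_F^2$. The sketches are nested, so $\rho_{i,k}$ is nonincreasing in $k$.

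**Cost and mean.** At termination, $\sum_ik_i<6B$. Matrix $i$ uses $2k_i+1$ products for sketches, fewer than $16k_i$ for scores, and at most $3k_i+1$ in step 3. This is at most $23k_i$, which gives the cost bound.

Given the sketches and scores, the $\hat x_i$ are independent with means $\operatorname{Tr}X_i$. Lemma 5.1 therefore gives

$$
\operatorname{Var}\Big[\sum_ic_i\hat x_i\Big]\le2\,\mathbb E\sum_i\frac{\rho_{i,k_i}}{k_i}.\tag{5}
$$

**A pathwise comparison.** Round each $m_i$ up to the nearest power of two $k_i^*$, so that $\sum_ik_i^*\le2B$. Put $Z_{i,k}=\rho_{i,k}/\hat\rho_{i,k}$, with $0/0=0$, and define

$$
Y=\sum_i\sum_kk\,(Z_{i,k}-6)_+,\qquad U=\sum_i\sum_{k\ge k_i^*}\frac{\hat\rho_{i,k}}k .
$$

The loop runs at least once. Let $\mu$ be the smallest score that is ever selected, and let $(k_i^0)$ be the state just before that selection. In that state every score is at most $\mu$, and $\sum_ik_i^0<3B$. Since $k_i^0\le k_i$,

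$$
\sum_i\frac{\rho_{i,k_i}}{k_i}\le\sum_i\frac{\rho_{i,k_i^0}}{k_i^0}\le\mu\sum_ik_i^0Z_{i,k_i^0}\le\mu(18B+Y).
$$

Doubling index $i$ from $k$ to $2k$ adds $k$ to the total, and every such doubling satisfies $\mu k\le\hat\rho_{i,k}/k$. All doublings together add at least $3B-n$. Those with $k<k_i^*$ add at most $\sum_i(k_i^*-1)\le2B-n$. The others thus add at least $B$, so $\mu B\le U$. We obtain

$$
\sum_i\frac{\rho_{i,k_i}}{k_i}\le U\Big(18+\frac YB\Big).\tag{6}
$$

**Errors in the scores.** Condition on all sketches. If $\rho_{i,k}=0$, then $\hat\rho_{i,k}=Z_{i,k}=0$. Otherwise $\hat\rho_{i,k}/\rho_{i,k}$ is a convex combination of variables with law $\chi^2_{8k}/(8k)$. Jensen's inequality gives, for $u>0$,

$$
\|\hat\rho_{i,k}\|_{L^2}\le\tfrac{\sqrt5}2\,\rho_{i,k},\qquad \mathbb Ee^{-u\hat\rho_{i,k}/\rho_{i,k}}\le\Big(1+\frac u{4k}\Big)^{-4k}.
$$

Markov's inequality with $u=4kz$ yields $\mathbb P(Z_{i,k}\ge z)\le(e/z)^{4k}$. Consequently,

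$$
\mathbb E(Z_{i,k}-6)_+^2\le\int_6^\infty2z(e/z)^{4k}\,dz=\frac{72\,(e/6)^{4k}}{4k-2}\le36\cdot16^{-k}.
$$

By Minkowski's inequality and the monotonicity of $\rho_{i,k}$,

$$
\|Y\|_{L^2}\le6n\sum_kk4^{-k}\le3B,\qquad \|U\|_{L^2}\le\sqrt5\sum_i\frac{\rho_{i,k_i^*}}{k_i^*}.
$$

By Cauchy–Schwarz, the right side of (6) has conditional mean at most $21\sqrt5\sum_i\rho_{i,k_i^*}/k_i^*$. Lemma 5.2 gives $\mathbb E\rho_{i,k_i^*}/k_i^*\le2\operatorname{tail}_{m_i}(X_i)/m_i$. Inserting these bounds in (5) proves the claim, since $84\sqrt5<188$. ∎

### A.4 Proof of Theorem 5.5(i)

Here $\lesssim$ hides constants that depend only on $\kappa,r,q$. Let $\Lambda=\sup_{t\in\Gamma}\sum_j|e_{\Gamma,j}(t)|\ge1$, which depends only on $\kappa$.

Write the listed matrices as $X_i=2^{-\ell}\Delta_i$, counting the $\Delta_{\Gamma,*}$ in level $J$. Level $\ell$ has at most $(\kappa+1)2^\ell$ matrices, so the list has at most $B$ members. A product with one $X_i$ takes at most $\kappa+1$ products with $A$. Proposition 5.4 then gives the cost bound.

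**Step 1: mean and variance.** On $\Gamma\in\mathcal D_\ell$ we have

$$
\Pi_\ell A-\Pi_{\ell-1}A=\sum_j\Delta_{\Gamma,j}\,e_{\Gamma,j},
$$

since both sides are polynomials of degree below $\kappa$ that agree at the nodes. Summing over levels,

$$
\mathbb E[\widehat{\mathcal I}_w\mid\xi]=\int_0^1w\operatorname{Tr}\Pi_JA+\frac1N\sum_{\Gamma\in\mathcal D_J}w(\xi_\Gamma)\operatorname{Tr}\Delta_{\Gamma,*}.
$$

The expectation of the right side is $\mathcal I_w(A)$, so (3) is unbiased.

All coefficients in (3) are at most $\Lambda$ in absolute value. Apply Proposition 5.4 given $\xi$. For any positive integers $m_i$ with $\sum_im_i\le B$, which may depend on $A$ and $\xi$,

$$
\operatorname{Var}\widehat{\mathcal I}_w\le188\Lambda^2\,\mathbb E\sum_i\frac{\operatorname{tail}_{m_i}(X_i)}{m_i}+\frac1{N^2}\sum_{\Gamma\in\mathcal D_J}\mathbb E|\operatorname{Tr}\Delta_{\Gamma,*}|^2.\tag{7}
$$

**Step 2: sizes of the differences.** Put

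$$
a(d)=\frac{M^2}d,\qquad b(d)=\frac{K^2d^\gamma}{N^{2r}},\qquad d_\ell=N2^{-\ell},\qquad \delta_\ell=K^22^{-2r\ell}.
$$

Note that $b(d_\ell)=\delta_\ell d_\ell^{1-2/q}$.

On an interval of length $h$, the path $A$ differs from its Taylor polynomial of degree $\nu$ by at most $Kh^r$, both in $\|\cdot\|_q$ and in trace. Interpolation reproduces this polynomial because $\nu<\kappa$. The interpolation error is therefore at most $(1+\Lambda)Kh^r$ in both senses. Its nuclear norm is at most $(1+\Lambda)M$. Hence

$$
\|\Delta_i\|_1^2\lesssim M^2\ \text{ at every level},\qquad \|\Delta_i\|_q^2+|\operatorname{Tr}\Delta_i|^2\lesssim\delta_\ell\ \text{ at level }\ell\ge1.\tag{8}
$$

In particular, the last term of (7) is $\lesssim N^{-1}\min\{a(1),b(1)\}\le V(N)$.

**Step 3: a bound for each level.** Let $\mathcal L=\{0\le\ell\le J:d_\ell<D\}$. For $q>2$, define $\alpha\in(0,1/2]$ by $1/2=\alpha+(1-\alpha)/q$. Set $u_0=a(N)$ and, for $\ell\ge1$,

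$$
u_\ell=\begin{cases}\min\{a(d_\ell),\,b(d_\ell)\},&q\le2,\\ \min\{a(d_\ell),\ M^{2\alpha}\delta_\ell^{1-\alpha},\ D^{1-2/q}\delta_\ell\},&q>2.\end{cases}
$$

If $0<\omega\le1$ and $m\ge\omega d_\ell$ is an integer, then every $\Delta_i$ of level $\ell$ satisfies

$$
\operatorname{tail}_m(\Delta_i)\lesssim u_\ell/\omega.\tag{9}
$$

For the entries $a(d_\ell)$ and $b(d_\ell)$, this follows from (8) and Lemma 5.1. For the other two entries, use $\operatorname{tail}_m(\Delta)\le\|\Delta\|_F^2$ and the Hölder inequalities

$$
\|\Delta\|_F\le\|\Delta\|_1^\alpha\|\Delta\|_q^{1-\alpha},\qquad \|\Delta\|_F\le D^{1/2-1/q}\|\Delta\|_q .
$$

We also claim that

$$
u_\ell\le N\,V(N)\qquad(\ell\in\mathcal L).\tag{10}
$$

This is immediate from (4) if $\ell=0$ or $q\le2$. Otherwise, let $\bar d=\min(N,D)$ and $h(x)=\delta_\ell x^{1-2/q}$. For $x\ge d_\ell$,

$$
h(x)\le b(x),\qquad a(x)^\alpha h(x)^{1-\alpha}=M^{2\alpha}\delta_\ell^{1-\alpha}.
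$$

By continuity, one of the following cases occurs.

- If $a(d_\ell)\le h(d_\ell)$, then $u_\ell\le a(d_\ell)=\min\{a(d_\ell),b(d_\ell)\}$.
- If $a(x)=h(x)$ for some $x\in[d_\ell,\bar d]$, then $u_\ell\le M^{2\alpha}\delta_\ell^{1-\alpha}=a(x)=\min\{a(x),b(x)\}$.
- If $h(\bar d)<a(\bar d)$ and $\bar d=D$, then $u_\ell\le h(D)\le\min\{a(D),b(D)\}$.
- If $h(\bar d)<a(\bar d)$ and $\bar d=N<D$, then $u_\ell\le a(N)^\alpha h(N)^{1-\alpha}\le M^2/N$.

Each case gives (10).

**Step 4: the comparison allocation.** At levels outside $\mathcal L$, take $m_i=D$, so that the tails vanish. At a level $\ell\in\mathcal L$, take $m_i=\lceil\omega_\ell d_\ell\rceil$, where

$$
\omega_\ell=u_\ell^{1/3}/\Sigma,\qquad \Sigma=\sum_{\ell\in\mathcal L}u_\ell^{1/3}.
$$

This choice is admissible, because

$$
\sum_im_i\le(\kappa+1)\Big[\sum_{2^\ell\le N/D}2^\ell D+\sum_{\ell\in\mathcal L}(N\omega_\ell+2^\ell)\Big]\le5(\kappa+1)N .
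$$

By (9),

$$
\sum_i\frac{\operatorname{tail}_{m_i}(X_i)}{m_i}\lesssim\sum_{\ell\in\mathcal L}2^\ell4^{-\ell}\,\frac{u_\ell}{\omega_\ell^2d_\ell}=\frac1N\sum_{\ell\in\mathcal L}\frac{u_\ell}{\omega_\ell^2}=\frac{\Sigma^3}N.\tag{11}
$$

By (10), this is always at most $(J+1)^3V(N)$.

Now let $\gamma\ne0$. For $\ell\ge1$, the sequence $u_\ell$ is the minimum of at most three geometric sequences. Their ratios lie among $2$, $2^{-\gamma}$, $2^{-2r(1-\alpha)}$ and $2^{-2r}$, and none equals one. Group the levels $\ell\ge1$ of $\mathcal L$ according to which sequence attains the minimum. Within a group, the numbers $u_\ell^{1/3}$ are distinct terms of one geometric progression, so their sum is at most a constant times the largest. Thus $\Sigma^3\lesssim NV(N)$ by (10). Together with (7) and (11), this completes the proof. ∎

### A.5 Proof of Theorem 5.5(ii)

Let $G$ be a $d\times d$ Gaussian matrix and $W=(G+G^\top)/\sqrt{2d}$. Then $\operatorname{Tr}W\sim\mathcal N(0,2)$. The standard bound $\mathbb E\|G\|_\infty\le2\sqrt d$ gives $\mathbb E\|W\|_\infty\le2\sqrt2$. By the Markov and Chebyshev inequalities, the event

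$$
\mathcal E=\{\|W\|_\infty\le8,\ |\operatorname{Tr}W|\le8\}
$$

has probability at least $1/2$. Let $\pi_d$ be the law of $W$ given $\mathcal E$.

**Lemma A.1.** *Let $W_1,\dots,W_P$ be independent with law $\pi_d$. Any adaptive algorithm that makes at most $Pd/16$ products $W_iv$ in total estimates $\sum_i\operatorname{Tr}W_i$ with mean squared error at least $P/96$.*

*Proof.* First consider one unconditioned matrix $W$ and an algorithm that makes at most $d/2$ products. Fix its internal randomness. We may assume that it makes exactly $\lfloor d/2\rfloor$ products, with orthonormal vectors.

After $j$ products, the compression of $W$ to the orthogonal complement of the query vectors is, conditionally on the transcript, a centered symmetric Gaussian matrix with the original entry variances. This follows by induction. By orthogonal invariance, the next query may be taken to be the first coordinate vector of that complement. The only new information in the answer is the first column of the compression, which is independent of the remaining block.

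Given the transcript, $\operatorname{Tr}W$ is therefore Gaussian with variance $2(d-j)/d\ge1$. Any estimate lies within $1/4$ of it with probability at most $1/(2\sqrt{2\pi})<1/5$. Under $\pi_d$, this probability is at most $2/5$.

Now consider $P$ matrices. By averaging, we may assume that the algorithm is deterministic. Let $\mathcal F$ be its transcript. Each query is determined by the past, and each answer is a function of one matrix only. By induction on the queries, the $W_i$ remain independent given $\mathcal F$. With $y_i=\mathbb E[\operatorname{Tr}W_i\mid\mathcal F]$, the mean squared error is thus at least

$$
\mathbb E\operatorname{Var}\Big[\sum_i\operatorname{Tr}W_i\,\Big|\,\mathcal F\Big]=\sum_i\mathbb E(\operatorname{Tr}W_i-y_i)^2.
$$

Let $n_i$ be the number of products with $W_i$. At least $P/2$ indices satisfy $\mathbb En_i\le d/8$, and hence $\mathbb P(n_i>d/2)\le1/4$.

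For such an index, define an algorithm for $W_i$ alone. It samples the other matrices itself, simulates the given algorithm and returns $y_i$. If the simulation is about to exceed $d/2$ products with $W_i$, it stops and returns zero. The single-matrix bound gives

$$
\mathbb P\big(|\operatorname{Tr}W_i-y_i|\le1/4\big)\le\frac25+\frac14<\frac23 .
$$

Each of these indices therefore contributes at least $1/48$. ∎

**The second term of (4).** Fix an integer $1\le d\le\min(N,D)$, and let $P=\lceil N/d\rceil\le2N/d$. Fix a smooth $\psi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and $\int\psi\ge1/2$. With $W_i$ as in Lemma A.1, define

$$
F(x)=\sum_{i=1}^P\psi(x-i+1)W_i,\qquad A(t)=\lambda\big(8I_d+F(Pt)\big)\oplus0_{D-d}.
$$

The bumps have disjoint supports. Hence $A(t)$ is PSD, and $\|A(t)\|_1\le16\lambda d$.

We have $\|W_i\|_q\le8d^{1/q}$ and $|\operatorname{Tr}W_i|\le8$. Bounding $F^{(\nu)}$ and $F^{(\nu+1)}$ pointwise shows that the $q$-norm and the absolute trace of $F^{(\nu)}(x)-F^{(\nu)}(x')$ are at most

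$$
C_rd^{1/q}\min\{1,|x-x'|\}\le C_rd^{1/q}|x-x'|^{r-\nu}.
$$

So $A$ satisfies the Hölder condition with constant $C_r\lambda P^rd^{1/q}$. For a small enough $c_r>0$, the choice

$$
\lambda=c_r\min\big\{M/d,\ K(d/N)^rd^{-1/q}\big\}
$$

places every realization of $A$ in $\mathcal C_{r,q}(M,K)$.

A product with $A(t)=A(t)^\top$ can be simulated by at most one product with one $W_i$. Moreover,

$$
\mathcal I(A)=8\lambda d+\frac{\lambda\int\psi}{P}\sum_i\operatorname{Tr}W_i .
$$

Since $N/16\le Pd/16$, Lemma A.1 shows that the mean squared error, averaged over $A$, is at least

$$
\frac{\lambda^2}{384P}\ge\frac{\lambda^2d}{768N}=\frac{c_r^2}{768N}\min\{a(d),b(d)\}.
$$

Some realization of $A$ has at least this error. Rounding a real $d\ge1$ down to an integer reduces $\min\{a(d),b(d)\}$ by a factor of at most $2^{2r+1}$.

**The first term of (4).** If $N<D$, take the constant path $A=\frac M{16N}(8I_N+W)\oplus0$ with $W\sim\pi_N$. It is PSD and belongs to the class. Lemma A.1 with $P=1$ gives an error of at least $M^2/(96\cdot256\,N^2)$.

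The larger of the two lower bounds is at least $cV(N)$. ∎

These paths are the Jacobians of the vector fields $f(z,t)=A(t)z$. An evaluation of $f$ is then itself a product, so the lower bound also covers algorithms that spend part of their budget evaluating $f$.

### A.6 Proof of Corollary 5.6 and Proposition 5.7

**Corollary 5.6.** The supremum $\bar V(N)$ of (4) over $D$ is attained at any $D>N$.

If $\gamma>0$, the decreasing function $a$ meets the increasing function $b$ at $d_*=(MN^r/K)^{1/(r+\theta)}$. Considering the cases $d_*<1$, $1\le d_*\le N$ and $d_*>N$ gives

$$
\bar V(N)\asymp\frac{M^2}{N^2}+\frac{M^2}{N\max(1,d_*)}.
$$

If $\gamma<0$, the maximum in (4) is at $d=1$, so

$$
\bar V(N)=\frac{M^2}{N^2}+\frac{\min\{M^2,K^2N^{-2r}\}}N .
$$

Both expressions change by a bounded factor when $N$ does. Theorem 5.5 with $\kappa=\lceil r\rceil$ thus gives $\mathcal R(N)\asymp\bar V(N)$. For budgets too small to run (3), the estimate $0$ suffices. Finally, $K\le MN^r$ reduces the two expressions to the stated ones. ∎

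**Proposition 5.7(a).** Follow Section A.4 with $(r,q)=(1,2)$, so that $b(d_\ell)=K^24^{-\ell}$. For $\kappa=1$, the nonzero $\Delta_{\Gamma,0}$ of a level $\ell\ge1$ are increments of $A$ over non-overlapping intervals. The same is true of the $\Delta_{\Gamma,*}$. Hence $\sum_i\|\Delta_i\|_F\le2K$ on each level $\ell\ge1$.

At the levels $\ell\ge1$ of $\mathcal L$ with $b(d_\ell)<a(d_\ell)$, change the allocation to

$$
m_i=\max\big\{1,\ \lceil N\omega_\ell\|\Delta_i\|_F/(2K)\rceil\big\}.
$$

These numbers sum to at most $N\omega_\ell+2^{\ell+1}$, so the allocation remains admissible. Such a level contributes at most $4K^24^{-\ell}/(N\omega_\ell)=4u_\ell/(N\omega_\ell)$. The other levels use only the nuclear norm bound. Thus (11) still holds. Since $\min\{a,b\}\le a^{2/3}b^{1/3}$,

$$
V(N)\le M^2N^{-2}+M^{4/3}K^{2/3}N^{-5/3}.
$$

The last term of (7) is at most $\min\{4M^2/N,\,2MK/N^2\}\le4M^{4/3}K^{2/3}N^{-5/3}$.

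**(b)** Apply (7) given $A$, with the deterministic allocation for $(r,q)=(1/2,2)$. For $\kappa=1$, each $\Delta_i$ is a value or an increment of $A$, so (8) holds in expectation. The bounds of Lemma 5.1 are linear in the squared norms, so (9) and (11) also hold in expectation. Finally, $\min\{a,b\}\le\sqrt{ab}=MKN^{-1/2}$.

**(c)** Stop the decomposition at level $J'=\lceil J/2\rceil$, draw the points $\xi_\Gamma$ at that level, and keep $B=10N$. Using only $u_\ell=a(d_\ell)$, the bound (11) is $O(M^22^{J'}/N^2)$. The quadrature variance is at most $K^22^{-3J'}$. Both are $O(N^{-3/2})$. The class contains $\mathcal C_{1,\infty}(M,K)$, so Corollary 5.6 gives the lower bound. ∎

### A.7 Complexity Analysis of the Frozen-Basis Estimator

Fix $M$ and $K$. Consider the estimator of Section 3.2, evaluated at $L$ deterministic or random times and combined by a quadrature rule that is exact on constants. It uses $N\asymp mL$ products.

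First take the constant path $A=(M/d)I_d$ with $d=2m/3$. The residual is $M/d$ times a projector of rank $m/3$, and every step returns the same number. The variance is exactly $9M^2/(2m^2)$, whatever $L$ and $L_s$ are.

Next take paths $A(t)=x(t)e_1e_1^\top$. The estimator learns at most $L$ values of the scalar function $x$. Theorem 5.5(ii) with $D=1$ gives a worst-case error of $\Omega(L^{-3})$.

On PSD paths in $\mathcal C_{1,2}(M,K)$, the dimension-free worst-case mean squared error is therefore at least a constant times

$$
\max\{m^{-2},L^{-3}\}\ge(m^{-2})^{3/5}(L^{-3})^{2/5}=(mL)^{-6/5}.
$$

To reach root mean squared error $\varepsilon$, that estimator needs $\Omega(\varepsilon^{-5/3})$ products. By Corollary 5.6, the optimal number is $\Theta(\varepsilon^{-6/5})$.

## B Limitations

The results are theoretical, and we report no experiments. We count Jacobian products and treat the trajectory as available at any requested time. Solver error, memory and orthogonalization costs are not included. The constants for the multilevel estimator are large, so (2) is the more natural choice at small budgets. Like (1), our bounds concern the value of the likelihood and not its gradient in the model parameters.
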